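# Limits on Accelerating the Rate Constant Matrix Contraction Method without Subtraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate constant matrix contraction (RCMC) method simulates stiff chemical kinetics in two steps, and it owes its numerical stability to avoiding subtraction. Hemmi, Iwata, and Oki (2024) accelerated the first step. They left open whether the second step, which computes the yield vectors along the trajectory in cubic time, can be accelerated as well.

This paper proves an unconditional lower bound for the second step. We consider exact algorithms that use additions, multiplications, divisions, square roots, and comparisons. We require, as holds for the existing implementation, that divisors and radicands stay positive on every connected spanning subnetwork and for every non-zero non-negative initial vector. For each $\varepsilon>0$, large $n$, and $2n\le m\le n^2$, we construct a network with $n$ states and at most $m$ reaction paths on which every such algorithm needs $n^{2-\varepsilon}\sqrt m$ operations. This holds even if operations involving only the rate constants and the stationary distribution are not counted. In this model, cubic time is therefore essentially optimal for dense networks, and sparse networks need $n^{5/2-\varepsilon}$ operations. With subtraction, $O(n^{2.38})$ operations always suffice.

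The bound extends to branch-free programs of the same kind whose outputs are within a bounded factor of the true values on all inputs. For these programs the exponent is tight under the same cost measure. We also obtain a lower bound of $n^{1-\varepsilon}\sqrt m$ for such programs solving a single Laplacian system.

## 1 Introduction

### 1.1 Background

A reaction path network is a connected graph whose $n$ vertices are equilibrium states and whose $m$ edges are reaction paths. The yields of the states follow the master equation
$$\dot x(t)=Kx(t),\qquad x(0)=p.$$
Under detailed balance, the rate constant matrix has the form $K=-L\Pi^{-1}$. Here $L$ is a weighted Laplacian of the network, and $\Pi$ is the diagonal matrix of a stationary distribution $\pi$. Rate constants can span more than two hundred orders of magnitude [8], which makes cancellation a serious obstacle in double precision.

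The RCMC method of Sumiya et al. [17], reformulated by Iwata, Oki, and Sakaue [9], has two steps. Step 1 selects $k$ steady states by a pivoted Cholesky decomposition. Step 2 computes an approximate yield vector $q^{(j)}$ from the first $j$ selected states. The `full` option returns $q^{(1)},\dots,q^{(k)}$, and the `last` option returns only $q^{(k)}$. Neither step needs to subtract numbers of the same sign, because each pivot can be computed as a sum of off-diagonal entries, as in the algorithm of Grassmann, Taksar, and Heyman [7].

Hemmi, Iwata, and Oki [8] accelerated Step 1 by lazy evaluation while retaining its stability. In their experiments, Step 2 with the `full` option then became the more expensive step. It takes $\Theta(k^2n)$ time for dense matrices and $\Theta(k^3)+\tilde\Theta(kn)$ time for sparse ones, and $k=\Theta(n)$ in typical use. They posed its acceleration as an open problem.

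### 1.2 Aim of This Paper

We ask how far Step 2 can be accelerated by rearranging its arithmetic without introducing subtraction. The output has only $kn$ entries, so nearly quadratic time is the natural target, especially for networks with $m=O(n)$.

The known lower bounds do not exclude this target. Lipton, Rose, and Tarjan [14] showed that some sparse graphs suffer quadratic fill-in under every elimination order, but their result concerns only Gaussian elimination. Jerrum and Snir [10] and Miller [15] proved cubic bounds for dense matrix products, under monotonicity and componentwise stability, respectively. A direct embedding of such a product into a network with $O(n)$ edges gives only $n^{3/2}$, which is less than the output size. Moreover, these two models have no division, and Fomin, Grigoriev, and Koshevoy [6] showed that division can save exponentially many operations in subtraction-free computation. The recent bounds of Bernstein et al. [1] on shortcuts and monotone circuits concern a fixed reachability relation and computations of small depth.

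There is also evidence in favor of the target. Farfan, Ghadiri, and Yang [5] approximate every entry of the solution of a Laplacian system in almost linear time, for non-negative right-hand sides and polynomially bounded integer weights. Their algorithm subtracts, and it branches on the values that it computes.

### 1.3 Our Contributions

We call a subtraction-free computation *safe* if its divisors and radicands remain positive when rate constants and initial yields are set to zero, as long as the network stays connected and $p\ne0$. The existing implementation of Step 2 is safe, and so are its variants with any other elimination order.

We show that safe exact algorithms for Step 2 need $n^{2-\varepsilon}\sqrt m$ operations with the `full` option and $n^{1-\varepsilon}\sqrt m$ operations with the `last` option (Corollary 2.4). The algorithm may be designed for the particular network and may branch freely. Only operations that depend on $p$ are counted, so the bounds persist however fast Step 1 becomes.

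The same bounds hold for safe branch-free programs that approximate the yields within any bounded factor on all inputs (Theorem 2.3), and they imply a superlinear bound for a single Laplacian system (Corollary 4.7). Two upper bounds complement these results. Subtraction reduces Step 2 to fast matrix multiplication (Theorem 5.1), and the exponent of the lower bound is optimal for branch-free approximation (Theorem 5.2). Table 1 summarizes the bounds.

| Computation | Bound | $m=\Theta(n)$ | $m=\Theta(n^2)$ |
|---|---|---|---|
| Existing implementation [8, 9] | upper | $O(n^3)$ | $O(n^3)$ |
| Safe, exact | lower* | $n^{5/2-\varepsilon}$ | $n^{3-\varepsilon}$ |
| Safe, branch-free, bounded error | lower* | $n^{5/2-\varepsilon}$ | $n^{3-\varepsilon}$ |
| Safe, branch-free, bounded error | upper* | $\tilde O(n^{5/2})$ | $O(n^3)$ |
| Exact, with subtraction | upper | $O(n^{2.38})$ | $O(n^{2.38})$ |

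*Table 1: Worst-case operation counts for Step 2 with the `full` option and $k=\Theta(n)$. Starred rows count only operations that depend on $p$.*

The proof lets the rate constants of a sparse subnetwork tend to zero. A safe program must then generate the monomial of every simple path. An intermediate value could a priori serve paths at many places and outputs at many times. We show that, up to rarely used exceptions, it serves boundedly many places, and boundedly many times or initial states. We then construct a path that the program can neither traverse by short moves nor cross by a long one.

Several ingredients have precedents. Passing to lowest-order terms is the lower-envelope method [10, 11]. Separating outputs by a matrix without large all-one blocks is Nechiporuk's method; see [12]. Such matrices with cheaply represented complements were studied by Katz [13] and Sergeev; see again [12]. Our treatment of intersecting paths is in the spirit of the sunflower arguments of [4, 16]. The sampling in Theorem 5.2 is a variant of that of Ullman and Yannakakis [18].

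### 1.4 Organization

Section 2 describes Step 2, defines the model, and states the lower bounds. Section 3 constructs the hard networks, and Section 4 proves the lower bounds. Section 5 gives the upper bounds. Section 6 discusses what remains open.

## 2 RCMC Method and Subtraction-Free Computation

We recall Step 2 in Section 2.1, introduce the model in Section 2.2, and state the main results in Section 2.3.

**Notations.** Let $[n]=\{1,\dots,n\}$. For a matrix $A$, we write $A_{IJ}$ for the submatrix with rows $I$ and columns $J$. The diagonal matrix of a vector $z$ is $\operatorname{Diag}(z)$. Paths are simple and may consist of one vertex. For a path $P$ in a graph with edge weights $w$, let $w^P$ be the product of the weights of its edges.

### 2.1 Step 2 of the RCMC Method

Let $G=(V,E)$ be a connected graph with $n$ states. An input consists of edge weights $w$, a positive vector $\pi$, and an initial vector $p$. The matrix $L$ is the Laplacian with $L_{uv}=-w_{uv}$ for $uv\in E$, so that $w_{uv}=K_{uv}\pi_v$.

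Step 1 repeatedly eliminates the state $v$ that maximizes $L'_{vv}/\pi_v$, where $L'$ is the current Schur complement of $L$. It stops when the maximum is below $1/t_{\max}$. We take $t_{\max}=1$. The result is a sequence $\mathbf s=(s^{(1)},\dots,s^{(k)})$ with $k<n$.

For $j\in[k]$, put $S=S^{(j)}=\{s^{(1)},\dots,s^{(j)}\}$ and $T=T^{(j)}=V\setminus S$. Step 2 computes
$$q^{(j)}=\Pi H\operatorname{Diag}(z)^{-1}H^\top p,\qquad H=\begin{pmatrix}-L_{SS}^{-1}L_{ST}\\ I\end{pmatrix},\qquad z=H^\top\pi. \tag{2.1}$$
This is the Type A formula of [9, (12)–(14)], whose matrices $\Omega$, $\Omega^*$, and $V_{TT}$ equal $H^\top$, $\Pi H\Pi_{TT}^{-1}$, and $\Pi_{TT}\operatorname{Diag}(z)^{-1}$. The entry $H_{uv}$ is the probability that the random walk with conductances $w$, started at $u$, first enters $T$ at $v$. Formula (2.1) makes sense for any sequence of fewer than $n$ distinct states.

We will use the following standard form of Cramer's rule.

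**Proposition 2.1.** *Let $A$ be a nonsingular symmetric matrix with off-diagonal entries $-w_{uv}$. Then*
$$(A^{-1})_{ab}=\sum_P w^P\,\frac{\det A_{\bar P\bar P}}{\det A},$$
*where $P$ ranges over the paths from $b$ to $a$, and $\bar P$ is the set of indices not on $P$.*

In particular, if $w\ge0$ and $A$ tends to the identity, then $(A^{-1})_{ab}=(1+o(1))\sum_Pw^P$.

### 2.2 Programs and Algorithms

Fix $G$ and $\mathbf s$. A *program* is a finite sequence of instructions, with some values designated as outputs. Each instruction applies $+$, $\times$, $/$, or $\sqrt{\cdot}$ to inputs, non-negative constants, or earlier values. Its *cost* is the number of instructions that depend, directly or through earlier instructions, on an entry of $p$.

An input is *positive* if all entries of $w$, $\pi$, and $p$ are positive. It is *admissible* if $\pi>0$, the vector $p$ is non-negative and non-zero, $w\ge0$, and the edges of positive weight connect $V$. A program is *safe* if all its divisors and radicands are positive on every admissible input.

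A program has *bounded error* if there is a number $\Gamma\ge1$ such that, on every positive input, each output lies between $\Gamma^{-1}$ and $\Gamma$ times its true value in (2.1). The factor $\Gamma$ may depend on $G$, $\mathbf s$, and the program. For a safe program, these inequalities extend to all admissible inputs by continuity.

The implementation in [8, 9] becomes a safe program once each number of known sign is stored by its absolute value. It divides only by pivots, their square roots, and entries of $\pi$ and $z$. Every quantity that has a safe formula in $w$ and $\pi$, such as an entry of the Cholesky factor, is available at no cost.

An *algorithm* is a computation tree that may also compare values, at no cost, and branch on the results. It has countably many terminating execution paths, and each of them is a program. The algorithm is *safe* if these programs are safe. A positive input is *consistent* if Step 1 selects $\mathbf s$ on it. The algorithm is *exact* if it returns the true values on every consistent input.

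The next lemma shows that branching does not help exact algorithms.

**Lemma 2.2.** *The consistent inputs contain a non-empty open set. On almost every consistent input, a safe exact algorithm executes a program that returns the true values on all positive inputs.*

*Proof.* Let all weights be one. Put $\pi_{s^{(j)}}=\lambda^{j-k-1}$ for $j\in[k]$, and $\pi_v=\lambda$ for the other states. While at least two states remain, the diagonal entries of the Schur complements are positive and independent of $\lambda$. For large $\lambda$, Step 1 therefore selects $\mathbf s$ and stops, with strict inequalities in all its tests. These inequalities persist in a neighborhood.

The outputs of a safe program and the true values are real-analytic functions on the connected open set of positive inputs. Hence they agree either everywhere or only on a null set. The union of these null sets over countably many programs is null. ∎

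### 2.3 Lower Bounds

**Theorem 2.3.** *For every $\varepsilon>0$, there is $n_0$ with the following property. For all $n\ge n_0$ and $2n\le m\le n^2$, there are a connected graph $G$ with $n$ states and at most $m$ edges, a sequence $\mathbf s$ of length $k$, and an index $j_0$ with $n/2\le j_0\le k$, such that*

1. *every safe program that computes $q^{(1)},\dots,q^{(k)}$ with bounded error has cost at least $n^{2-\varepsilon}\sqrt m$;*
2. *every safe program that computes $q^{(j_0)}$ with bounded error has cost at least $n^{1-\varepsilon}\sqrt m$.*

Applying Lemma 2.2 to $\mathbf s$ and to its prefix of length $j_0$ gives the bounds for exact algorithms.

**Corollary 2.4.** *On the graph of Theorem 2.3, every safe exact algorithm for the `full` option performs at least $n^{2-\varepsilon}\sqrt m$ operations depending on $p$, on almost every input consistent with $\mathbf s$. For the `last` option, the same holds with the bound $n^{1-\varepsilon}\sqrt m$ and the sequence $(s^{(1)},\dots,s^{(j_0)})$.*

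## 3 Constructing Hard Networks

The network has a core, described in Section 3.1, in which random walks mix within a constant number of steps. Sections 3.2 and 3.3 add a small gadget that makes successive yield vectors depend on very different sets of core vertices.

Fix $\delta\in(0,1/20]$. Let $N$ and $D$ be powers of two with $N^\delta\le D\le N$, where $N$ is sufficiently large in terms of $\delta$. Unless another limit is specified, asymptotic notation refers to $N\to\infty$, with constants depending only on $\delta$. Put
$$r=\lceil1/\delta\rceil,\qquad h=\bigl\lceil\sqrt{N/D}\,\bigr\rceil,\qquad \ell=2r(h+1),\qquad \sigma=N^{1-\delta}\sqrt{ND}.$$
These parameters satisfy
$$\ell^2/N=O(N^{-\delta}),\qquad \ell\sigma=O(N^{2-\delta}),\qquad \sigma/h\le N^{1-\delta}D,\qquad N\le\sigma\le N^2. \tag{3.1}$$

### 3.1 The Core

The core $X$ is a layered de Bruijn graph on $U=\mathbb Z_r\times\mathbb Z_N$. The *successors* of $(l,x)$ are the vertices $(l+1,Dx+\tau)$ with $0\le\tau<D$. Every vertex has $D$ successors and is a successor of $D$ vertices. Joining each vertex to its successors gives a simple undirected graph with $rND$ edges. The vertices in $B=\{0\}\times\mathbb Z_N$ are called *sources*.

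A *walk* is a sequence $(v_0,\dots,v_\ell)$ in which $v_0\in B$ and each vertex is followed by one of its successors. Since $N$ divides $D^r$, taking $r$ uniformly random steps from any vertex leads to a uniformly random vertex of the same layer.

A *strategy* generates a random walk from a given source. It may use the whole history, but it must choose each successor with conditional probability at most $2/D$. Every strategy therefore satisfies
$$\Pr[v_i=u\mid v_0,\dots,v_{i-r}]\le 2^r/N\qquad(r\le i\le\ell,\ u\in U). \tag{3.2}$$

### 3.2 A Dense Relation without Large Blocks

Let $t=\lceil20/\delta\rceil$ and $d=\lceil(2t+1)\log_2N\rceil$. Given strings $x_b\in[t^2]^d$ for $b\in B$ and $y_j\in[t^2]^d$ for $j\in[N]$, define
$$M=\{(b,j): x_{b,i}\ne y_{j,i}\text{ for all }i\in[d]\},\qquad B_j=\{b:(b,j)\in M\}.$$

**Lemma 3.1.** *The strings can be chosen so that $|B_j|\ge N^{1-\delta/2}$ for all $j$, and $M$ contains no product of two $t$-element sets.*

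*Proof.* Choose all symbols independently and uniformly. Given $y_j$, the sources belong to $B_j$ independently, each with probability
$$(1-t^{-2})^d\ge4^{-d/t^2}\ge N^{-5/t}\ge N^{-\delta/4}.$$
The Chernoff bound gives the first property with probability $1-o(1)$.

Now fix $t$ sources, $t$ indices $j$, and a position $i$. The $t^2$ events $x_{b,i}=y_{j,i}$ are pairwise independent and have probability $t^{-2}$ each. By the Bonferroni inequality, at least one occurs with probability at least $1-\binom{t^2}{2}t^{-4}\ge1/2$. Thus the product set lies in $M$ with probability at most $2^{-d}\le N^{-2t-1}$. There are at most $N^{2t}$ product sets. ∎

We fix such strings from now on.

### 3.3 The Network and Its Yields

Besides $U$, the network $G$ has the following states:

- a *hub* $b^*$ for each source $b$;
- *reservoirs* $\rho_1,\dots,\rho_N$;
- a *mediator* $(i,\alpha)$ for each $i\in[d]$ and $\alpha\in[t^2]$, and one further mediator $\diamond$;
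- a *ground* state $o$, a *spare* state $o'$, and any number of *padding* states.

Table 2 lists the edges. The sequence $\mathbf s$ consists of the padding states, the core, and the mediators in any order, followed by $\rho_1,\dots,\rho_N$. We call the iteration that selects $\rho_j$ *stage $j$*, and we write $q^{[j]}$ for its yield vector.

| Edges | Test weight |
|---|---|
| each edge $e$ of $X$ | variable $w_e$ |
| $b$ to $b^*$ and $b$ to $o$, for $b\in B$ | $1/2$ |
| $o$ to $U\setminus B$, mediators, reservoirs, padding states, and $o'$ | $1$ |
| $b^*$ to $\diamond$ and to $(i,x_{b,i})$, for $b\in B$, $i\in[d]$ | $\eta$ |
| $\rho_j$ to $(i,y_{j,i})$, for $j\in[N]$, $i\in[d]$ | $\eta$ |
| $\rho_j$ to $\diamond$, for $j\in[N]$ | $\eta^2$ |

*Table 2: The edges of $G$ and their test weights.*

We examine programs on the following *test input*, which has a parameter $\eta>0$. The weights are as in Table 2. We set $\pi_{\rho_j}=\eta^{-j-3}$, and all other entries of $\pi$ are one. The initial yield is a variable $p_b$ at each hub $b^*$, one at $o'$, and zero elsewhere. The test input is admissible for all non-negative values of the variables $w_e$ and $p_b$, including the *origin*, where they all vanish.

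**Lemma 3.2.** *There are positive numbers $\mu_{bj}$, depending on $\eta$, with the following properties.*

1. *For fixed $\eta$, as the variables tend to the origin through non-negative values,*
$$q^{[j]}_a=(1+o(1))\sum_{b\in B}\mu_{bj}\,p_b\sum_P w^P\qquad(a\in U),$$
*where $P$ ranges over the paths from $b$ to $a$ in $X$.*
2. *For a fixed network, as $\eta\to0$, we have $\mu_{bj}=\Theta(\eta^j)$ if $(b,j)\in M$, and $\mu_{bj}=\Theta(\eta^{j+1})$ otherwise.*

*Proof.* At stage $j$, the matrix $L_{SS}$ is block diagonal. Its blocks correspond to the padding states, to the core, and to the mediators together with $\rho_1,\dots,\rho_j$. The core block is $I+L_X$, where $L_X$ is the Laplacian of $X$.

Since $p$ vanishes on $S$, we have $H^\top p=p_T$. Since $o'$ is adjacent only to $o\in T$, we have $H_{ao'}=0$. Thus (2.1) gives
$$q_a^{[j]}=\sum_{b\in B}\frac{(I+L_X)^{-1}_{ab}\;p_b}{2z_{b^*}}.$$
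Let $\mu_{bj}$ be the value of $1/(2z_{b^*})$ at the origin. Proposition 2.1 gives (1).

The third block of $L_{SS}$ tends to the identity as $\eta\to0$. By Proposition 2.1, for $i\le j$ the entry $H_{\rho_ib^*}$ is asymptotic to the sum of the weights of the paths from $\rho_i$ to $b^*$ through this block. The two-edge path through $\diamond$ has weight $\eta^3$. Another two-edge path exists exactly when $(b,i)\notin M$, and it has weight $\eta^2$. All remaining paths have at least four edges.

Hence $\pi_{\rho_i}H_{\rho_ib^*}$ is $\Theta(\eta^{-i})$ if $(b,i)\in M$, and $\Theta(\eta^{-i-1})$ otherwise. In $z_{b^*}=\sum_v\pi_vH_{vb^*}$, all terms other than that of $\rho_j$ sum to $O(\eta^{-j})$. This proves (2). ∎

## 4 Proving the Lower Bounds

The goal of this section is the following proposition.

**Proposition 4.1.** *Every safe program that computes $q^{[1]},\dots,q^{[N]}$ with bounded error has cost greater than $N\sigma$.*

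Suppose that such a program has error factor $\Gamma$ and cost at most $N\sigma$. Section 4.1 converts it into a graph that generates path monomials. Sections 4.2 and 4.3 restrict how the nodes of this graph can be shared, and Section 4.4 derives a contradiction. Section 4.5 deduces the results of Section 2.

### 4.1 From Programs to Derivations

Run the program on the test input. With each value $g$ we associate a polynomial $\hat g$ in the variables $w_e$ and $p_b$. For inputs and constants, $\hat g=g$. For instructions, we use the rules
$$\widehat{g_1+g_2}=\hat g_1+\hat g_2,\qquad \widehat{g_1g_2}=\hat g_1\hat g_2,\qquad \widehat{g_1/g_2}=\hat g_1/g_2(0),\qquad \widehat{\sqrt{g_1}}=\sqrt{g_1(0)},$$
where $g(0)$ is the value at the origin. By safety, divisors and radicands are continuous and positive at the origin. All coefficients are non-negative, so induction gives
$$g=(1+o(1))\,\hat g \tag{4.1}$$
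as the variables tend to the origin through non-negative values.

Let $\hat g^0$ and $\hat g^1$ be the parts of $\hat g$ of degrees zero and one in the variables $p_b$. For a product we have $\hat g^1=\hat g_2^0\hat g_1^1+\hat g_1^0\hat g_2^1$. For every other instruction as well, $\hat g^1$ is a combination of the degree-one parts of its operands. The multipliers are polynomials in $w$ with non-negative coefficients.

We record these relations in a directed acyclic graph $\mathcal C$. It has an input node for each $p_b$ and a node for each instruction that depends on $p$. Each arc leads from an operand to an instruction and is labeled by the corresponding multiplier. For each $a\in U$ and $j\in[N]$, we add an output node $(a,j)$, which receives an arc with label $1$ from the node computing $q_a^{[j]}$. The graph $\mathcal C$ has $O(N\sigma)$ nodes and in-degree at most two. Only its labels depend on $\eta$.

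A *derivation* from $b$ to $(a,j)$ is a directed path in $\mathcal C$ from $p_b$ to $(a,j)$, together with a choice of one non-zero term from the label of each arc. The product of the chosen terms is a positive *weight* times a *monomial* in $w$.

**Lemma 4.2.** *Let $b\in B$, $a\in U$, and $j\in[N]$.*

1. *The edges in the monomial of any derivation from $b$ to $(a,j)$ connect $b$ and $a$.*
2. *For each path $P$ from $b$ to $a$ in $X$, the derivations from $b$ to $(a,j)$ with monomial $w^P$ have total weight between $\mu_{bj}/\Gamma$ and $\Gamma\mu_{bj}$.*

*Proof.* Let $g$ be the computed value of $q^{[j]}_a$. The total weight of the derivations from $b$ with a given monomial is the coefficient in $\hat g$ of $p_b$ times that monomial.

Take any monomial of $\hat g$. Give its variables small positive values, and set the other variables to zero. Then $g>0$ by (4.1), and hence $q_a^{[j]}>0$. By Lemma 3.2, the monomial contains some $p_{b'}$ and the edges of a path from $b'$ to $a$. This proves (1).

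For (2), set all variables other than $p_b$ and the weights on $P$ to zero. By the preceding paragraph, every remaining monomial of $\hat g$ is divisible by $p_bw^P$. Thus $g/(p_bw^P)$ tends to the coefficient of $p_bw^P$, while $q_a^{[j]}/(p_bw^P)$ tends to $\mu_{bj}$. ∎

A derivation with monomial $w^P$ is determined by a path in $\mathcal C$ and an assignment of the edges of $P$ to its arcs. The number of such derivations is therefore bounded by a number $\Xi$ independent of $\eta$. By Lemma 3.2 (2), we can fix $\eta$ so small that
$$\Gamma^4\Xi^2\,\mu_{bj'}\,\mu_{b'j}<\mu_{bj}\,\mu_{b'j'} \tag{4.2}$$
whenever $(b,j),(b',j')\in M$ and at least one of $(b,j'),(b',j)$ is outside $M$.

A walk is *simple* if its vertices are distinct. For each $(b,j)\in M$ and each simple walk $P$ from $b$ to a vertex $a$, fix a heaviest derivation $\mathcal R(j,P)$ from $b$ to $(a,j)$ with monomial $w^P$. Its weight is at least $\mu_{bj}/(\Gamma\Xi)$.

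At a node $g$ of this derivation, an edge of $P$ is *consumed* if it occurs in a term chosen before $g$. The consumed edges need not form an initial segment of $P$. The *front* at $g$ is the last vertex of $P$ incident to a consumed edge, or $b$ if no edge is consumed. Along the derivation, the front moves monotonically from $v_0$ to $v_\ell$.

### 4.2 Exchanging Derivations

Two simple walks are *aligned* if they visit their common vertices in the same order. Disjoint walks are also aligned.

**Lemma 4.3.** *Let $(b,j),(b',j')\in M$, and let $P$ and $P'$ be aligned simple walks from $b$ and $b'$. Suppose that $\mathcal R(j,P)$ and $\mathcal R(j',P')$ share a node $g$. Then their fronts at $g$ coincide, and $(b,j'),(b',j)\in M$.*

*Proof.* Let $a$ and $a'$ be the last vertices of $P$ and $P'$. Let $A$ and $\bar A$ be the sets of consumed and unconsumed edges of $P$ at $g$, and define $A'$ and $\bar A'$ likewise. Exchanging the parts after $g$ gives derivations from $b$ to $(a',j')$ and from $b'$ to $(a,j)$. By Lemma 4.2 (1), the set $A\cup\bar A'$ connects $b$ to $a'$, and $A'\cup\bar A$ connects $b'$ to $a$. In particular, the walks meet.

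Let $u_1,\dots,u_f$ be their common vertices in order. These vertices cut $P$ into segments $P_0,\dots,P_f$ and $P'$ into $P'_0,\dots,P'_f$, where the first and last segments may have no edges. By alignment, $P_i$ and $P_i'$ both join $u_i$ to $u_{i+1}$ for $0<i<f$. Segments meet only at the vertices $u_i$, except that $P_i$ and $P_i'$ may be the same single edge.

Every path from $b$ to $a'$ in $P\cup P'$ therefore consists of $P_0$, one of $P_i$ and $P_i'$ for each $0<i<f$, and $P_f'$. The symmetric statement holds for paths from $b'$ to $a$. Consequently,
$$P_0\subseteq A,\qquad P_0'\subseteq A',\qquad P_f\subseteq\bar A,\qquad P_f'\subseteq\bar A',$$
and, for $0<i<f$,
$$(P_i\subseteq A\ \text{ or }\ P_i'\subseteq\bar A')\quad\text{and}\quad(P_i'\subseteq A'\ \text{ or }\ P_i\subseteq\bar A).$$
Thus $P_i$ and $P_i'$ are either both entirely consumed or both entirely unconsumed. Both fronts equal $u_{i+1}$ for the largest consumed index $i$ with $0<i<f$, or $u_1$ if there is none.

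It also follows that the monomial of each exchanged derivation is exactly that of a path between its ends. By Lemma 4.2 (2), the product of their weights is at most $\Gamma^2\mu_{bj'}\mu_{b'j}$. The exchange preserves this product, so it is at least $\mu_{bj}\mu_{b'j'}/(\Gamma\Xi)^2$. By (4.2), both $(b,j')$ and $(b',j)$ belong to $M$. ∎

### 4.3 Locating Intermediate Values

A *mode* of a node $g$ is a triple $(b,j,u)$ with $(b,j)\in M$ and $u\in U$. Its *family* consists of the simple walks $P$ from $b$ for which $\mathcal R(j,P)$ passes through $g$ with front $u$. The mode is *frequent* if some strategy from $b$ generates a member of its family with probability greater than $N^{-5}$. This definition ranges over all strategies, which will allow us to design a strategy afterwards.

Define the constants
$$\kappa=\lceil6/\delta\rceil,\qquad c=r\kappa,\qquad \Delta=t\,(c+1)!.$$

**Lemma 4.4.** *Among any $\Delta$ frequent modes of a node, there are $t$ modes whose families contain pairwise aligned walks, one from each family.*

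*Proof.* Let $Y\subseteq U$ have at most $\Delta(\ell+1)$ elements. If a walk has more than $c$ positions in $Y$, then some $\kappa$ of them are at least $r$ and congruent modulo $r$. By (3.2) and (3.1), under any strategy this has probability at most
$$\bigl(\ell\cdot2^r|Y|/N\bigr)^\kappa=O(N^{-\delta\kappa})=O(N^{-6}).$$
Hence the family of each frequent mode contains a walk with at most $c$ vertices in $Y$. We can thus choose walks $P_1,\dots,P_\Delta$ successively, one from each family, so that the set $Z_i$ of vertices that $P_i$ shares with earlier walks has size at most $c$.

Join $i$ to $i'<i$ if $P_{i'}$ is the first walk containing some vertex of $Z_i$. Each index has at most $c$ earlier neighbors. Greedy coloring gives an independent set of size at least $\Delta/(c+1)$. For $i'<i$ in this set, a common vertex of $P_{i'}$ and $P_i$ lies in $Z_i$. It also lies in $Z_{i'}$, since $P_{i'}$ is not the first walk containing it.

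Choose a uniformly random linear order on $U$. Each $P_i$ visits $Z_i$ in increasing order with probability at least $1/c!$. For some order, at least $\Delta/(c+1)!=t$ members of the independent set do so. These walks are pairwise aligned. ∎

**Lemma 4.5.** *Each node $g$ has sets $F(g)\subseteq U$ and $J(g)\subseteq[N]$, of sizes at most $2\Delta$ and $\Delta$, such that every frequent mode $(b,j,u)$ of $g$ satisfies*
$$u\in F(g),\qquad\text{and}\qquad b\in F(g)\ \text{ or }\ j\in J(g).$$
*Moreover, $j\in J(g)$ if $g$ is an output node $(a,j)$.*

*Proof.* By Lemmas 4.3 and 4.4, the frequent modes of $g$ have fewer than $\Delta$ distinct fronts.

Suppose that $\Delta$ frequent modes had distinct sources and distinct stages. The same two lemmas would give $t$ sources and $t$ stages whose product lies in $M$, contrary to Lemma 3.1. Hence a maximal collection of frequent modes with distinct sources and distinct stages has fewer than $\Delta$ members. Every frequent mode shares its source or its stage with one of them.

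Let $F(g)$ consist of the fronts of all frequent modes and the sources in this collection. Let $J(g)$ consist of the stages in the collection, together with the stage of $g$ if $g$ is an output node. ∎

### 4.4 Constructing a Walk without a Derivation

Since $\mathcal C$ has $O(N\sigma)$ nodes, some stage $j$ belongs to $J(g)$ for only $O(\sigma)$ nodes $g$. Fix this stage.

A *hop* from $u$ to $u'$ consists of an arc $(g,g')$ of $\mathcal C$ with $j\in J(g')$, together with vertices $u\in F(g)$ and $u'\in F(g')$. There are $O(\sigma)$ hops. Sort them by the position of $g'$ in a topological order of $\mathcal C$, and divide the sorted list evenly into $h$ consecutive *slots*. By (3.1), each slot contains $O(N^{1-\delta}D)$ hops. For $x\in[h]$, let *block $x$* be the set of positions $i$ with $2rx\le i<2r(x+1)$.

**Lemma 4.6.** *There is a simple walk $P=(v_0,\dots,v_\ell)$ with $v_0\in B_j$ such that*

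1. *$\mathcal R(j,P)$ uses a frequent mode at each of its nodes;*
2. *no hop leads from $v_{i'}$ to $v_i$ with $i-i'\ge r$;*
3. *no hop in slot $x$ leads from $v_{i'}$ to $v_i$ with $i',i$ in block $x$ and $0<i-i'<r$.*

*Proof.* For $r\le i\le\ell$, let $W_i$ be the set of ends of hops that start at one of $v_0,\dots,v_{i-r}$. Let $\mathcal E_i$ be the event that at least one of the following holds:

- $|W_i|\le N^{1-\delta/4}$ and $v_i\in W_i$;
- condition (3) fails for $i$ and some $i'$.

This event is determined by $v_0,\dots,v_i$. Let $\phi_i(y)$ be its probability when the history $v_0,\dots,v_y$ is continued by uniformly random steps.

Consider any history with $y=\max\{0,i-2r\}$. The first alternative has probability at most $N^{-\delta/4}$, because $v_i$ is uniform in its layer given $v_0,\dots,v_{i-r}$. In the second alternative we have $i'\ge y+r$, so $(v_{i'},v_i)$ equals a given pair with probability at most $1/(ND)$. Summing over the hops in the slot and the choices of $i'$ gives $O(N^{-\delta})$. Thus
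$$\phi_i(\max\{0,i-2r\})<(4r)^{-2r}. \tag{4.3}$$

We define a strategy from each source as follows. When choosing $v_{y+1}$, discard every successor that would give $\phi_i(y+1)>4r\,\phi_i(y)$ for some $i$ with $y<i\le y+2r$. By Markov's inequality, each $i$ discards at most a fraction $1/(4r)$ of the successors. At least half remain, and we choose uniformly among them. By (4.3), the resulting walk has $\phi_i(i)<1$. Hence no event $\mathcal E_i$ occurs, and (3) always holds.

Now choose $v_0$ uniformly from $B_j$ and run this strategy. We bound three failure probabilities.

First, a repetition of a vertex requires two positions that differ by at least $r$. By (3.2) and (3.1), the walk is not simple with probability $O(\ell^2/N)=o(1)$.

Second, for a fixed source there are $O(N^4)$ pairs of a node and a front. Each mode that is not frequent is used with probability at most $N^{-5}$. Hence the walk is simple and violates (1) with probability $O(1/N)$.

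Third, we have $\Pr[v_i=u]\le2^r/|B_j|$ for all $i$ and $u$. For $i\ge r$, this follows from (3.2). For $i<r$, at most $D^i$ sequences of $i$ steps end at $u$, and each has probability at most $(2/D)^i/|B_j|$. The expected number of hops starting on the walk is therefore
$$O(\ell\sigma/|B_j|)=O(N^{1-\delta/2}).$$
With probability $1-o(1)$, this number is at most $N^{1-\delta/4}$. In that case all the sets $W_i$ have size at most $N^{1-\delta/4}$, and (2) follows because no $\mathcal E_i$ occurs. ∎

*Proof of Proposition 4.1.* Let $P$ be the walk of Lemma 4.6, and let $g_0,\dots,g_f$ be the nodes of $\mathcal R(j,P)$. Let $y\ge0$ be the smallest index such that $j\in J(g_i)$ for all $i>y$. We have $y<f$ because $g_f$ is an output node.

We claim that $v_0\in F(g_y)$. If $y=0$, then $v_0$ is the front at $g_y$. Otherwise, $j\notin J(g_y)$. In both cases the claim follows from Lemma 4.5.

Associate $v_0$ with $g_y$, and associate with each later node its front. The arcs after $g_y$ then give a chain of hops that moves monotonically along $P$ from $v_0$ to $v_\ell$. The slot numbers along this chain never decrease.

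By condition (2), each hop advances by fewer than $r$ positions. Since a block has $2r$ positions, each block $x$ contains both ends of a hop of the chain that advances by at least one position. Let $\zeta(x)$ be the slot of such a hop. Then $\zeta$ is a non-decreasing map from $[h]$ to itself, so it has a fixed point. This contradicts condition (3). ∎

### 4.5 Choosing the Parameters

*Proof of Theorem 2.3.* Put $\delta=\min\{\varepsilon,1\}/20$. Let $N$ be the largest power of two not exceeding $n^{1-2\delta}$, and let $D$ be the largest power of two not exceeding $\min\{N,mn^{\delta-1}\}$. From $2n\le m\le n^2$ we obtain
$$N^\delta\le D\le N,\qquad \tfrac14mn^{-4\delta}\le ND\le mn^{-\delta}.$$
The network of Section 3.3 has $O(N)=o(n)$ states apart from padding, and we pad it to exactly $n$ states. It then has at most $n+O(ND)\le m$ edges, and $k=n-N-2$. Furthermore,
$$\sigma\ge\tfrac14n^{1-5\delta}\sqrt m,\qquad N\sigma\ge\tfrac18n^{2-7\delta}\sqrt m. \tag{4.4}$$
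Proposition 4.1 now gives (1).

If every stage had a safe program with bounded error and cost at most $\sigma$, their concatenation would contradict Proposition 4.1. Hence some stage requires cost greater than $\sigma$. Its iteration number $j_0>k-N\ge n/2$ satisfies (2). ∎

The bound for one stage carries over to Laplacian systems. In the following statement, the cost counts the instructions that depend on the right-hand side $y$.

**Corollary 4.7.** *Let $G$ and $j_0$ be as constructed above, and put $S=S^{(j_0)}$. Consider a program that computes $L_{SS}^{-1}y$ within a bounded entrywise factor for all positive $w$ and $y$. Suppose that its divisors and radicands are positive whenever $y\ge0$, $w\ge0$, and the edges of positive weight connect $V$. Then its cost is at least $n^{1-\varepsilon}\sqrt m$.*

*Proof.* At every stage, $L_{ST}$ has $O(n+N\log N)=O(n)$ non-zero entries, and $z$ is available at no cost. By (2.1), two calls of the program and $O(n)$ further instructions give a safe program for $q^{(j_0)}$ with bounded error. The cost of one call is thus at least $(\sigma-O(n))/2$. The claim follows from (4.4) and $m\ge2n$. ∎

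## 5 Upper Bounds

Section 5.1 shows that the lower bound fails when subtraction is allowed. Section 5.2 shows that the exponent in Theorem 2.3 cannot be raised.

### 5.1 Acceleration by Subtraction

**Theorem 5.1.** *Given the sequence $\mathbf s$, all of $q^{(1)},\dots,q^{(k)}$ can be computed exactly with $O(n^{2.38})$ additions, subtractions, multiplications, and divisions.*

*Proof.* Number the states so that $s^{(j)}=j$. Let $R$ be the unit upper triangular matrix whose first $k$ rows are the normalized pivot rows of Gaussian elimination on $L$, and whose remaining rows are those of the identity. Both $R$ and $R^{-1}$ can be computed in $O(n^{2.38})$ operations [2, 3].

Let $Z_j$ be the diagonal matrix that sets the first $j$ coordinates to zero, and consider $x=R^{-1}Z_jR\,\xi$. Since $R$ is upper triangular, $x_T=\xi_T$. Since the first $j$ rows of $R$ and $L$ span the same space, $(Lx)_S=0$. Hence $x=H\xi_T$, where $H$ is the matrix of iteration $j$.

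We can therefore multiply $k$ vectors by their respective matrices $H$, or by the transposes, using two matrix products and $O(kn)$ further operations. Formula (2.1) requires three such batches, together with $O(kn)$ operations for the diagonal scalings. ∎

This algorithm comes with no entrywise stability guarantee. Together with Corollary 2.4, it shows that safe subtraction-free algorithms are polynomially slower than general ones in the worst case, for every $m$ with $2n\le m\le n^2$.

### 5.2 Tightness for Programs with Bounded Error

**Theorem 5.2.** *For every connected graph with $n$ states and $m$ edges and every sequence of length $k<n$, there is a safe program that computes $q^{(1)},\dots,q^{(k)}$ with bounded error and has cost $O(kn\sqrt{m\log n})$.*

*Proof.* Fix an iteration. For $u\in S$ and $v\ne u$, let $\beta_{uv}$ be the probability that the random walk from $u$ visits $v$ before $T\setminus\{v\}$. Put $\beta_{uu}=1$. Each $\beta_{uv}$ with $v\neq u$ is an entry of the matrix $H$ for the set $S\setminus\{v\}$, so it is available at no cost. We have $\beta_{uv}=H_{uv}$ for $v\in T$, and the strong Markov property gives
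$$\beta_{uv}\beta_{vv'}\le\beta_{uv'}\qquad(u,v\in S). \tag{5.1}$$

Let $a\in S$ and $v\in T$. By Proposition 2.1 and telescoping of the minors,
$$H_{av}=\sum_{(u_0,\dots,u_f)}\ \prod_{i=1}^f w_{u_{i-1}u_i}\bigl(L_{S_iS_i}^{-1}\bigr)_{u_{i-1}u_{i-1}},\qquad S_i=S\setminus\{u_i,\dots,u_{f-1}\},$$
where the sum ranges over the paths from $a$ to $v$ through $S$. The $i$th factor is the probability that the walk from $u_{i-1}$ first leaves $S_i$ along the edge $u_{i-1}u_i$. It is therefore at most $\beta_{u_{i-1}u_i}$. Hence some such path satisfies
$$\prod_{i=1}^f\beta_{u_{i-1}u_i}\ge H_{av}/n^n, \tag{5.2}$$
unless there is no path and $H_{av}=0$.

Put $\lambda=\lceil n\sqrt{(\ln n)/m}\,\rceil$. There is a set $\mathcal F$ of $O(n^2\log n/\lambda)$ ordered pairs of distinct states that meets $Y\times Y'$ for any two disjoint $\lambda$-element sets $Y$ and $Y'$. Indeed, include each pair independently with probability $\min\{1,3\ln n/\lambda\}$. Some product is missed with probability at most $n^{2\lambda}e^{-3\lambda\ln n}=n^{-\lambda}$, and Markov's inequality bounds the size.

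A *sweep* along a set of pairs simultaneously replaces $x_u$, for each $u\in S$, by $x_u+\sum_{u'}\beta_{uu'}x_{u'}$, where $(u,u')$ ranges over the set. Start with $x_S=0$ and $x_T=y$. Perform $\lambda$ sweeps along the edges in both directions, one sweep along $\mathcal F$, and $\lambda$ more sweeps along the edges.

The coefficient of $y_v$ in $x_a$ is a sum of at most $(n+1)^{2\lambda+1}$ products, each at most $H_{av}$ by (5.1). If the path in (5.2) has at most $2\lambda$ edges, its product occurs in this sum. Otherwise, a pair in $\mathcal F$ joins one of its first $\lambda$ vertices to one of its last $\lambda$ vertices. Replacing the section between them by this pair gives a product that occurs in the sum and, by (5.1), is no smaller.

Thus $x$ approximates $Hy$ within a factor depending only on $n$. The cost is $O(\lambda m+|\mathcal F|)=O(n\sqrt{m\log n})$. The transposed sweeps, in reverse order, approximate $H^\top p$ at the same cost. Applying (2.1) for each iteration completes the proof. ∎

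The error factor of this program is too large for numerical use. The theorem shows that a stronger lower bound must exploit the accuracy of the outputs or count the operations on $w$ and $\pi$.

## 6 Conclusion

We have shown that safe exact subtraction-free algorithms for Step 2 of the RCMC method need $n^{2-\varepsilon}\sqrt m$ operations in the worst case. Within this class, the cubic bound in [8] is essentially optimal for dense networks, and nearly quadratic time is impossible for sparse networks.

We have not closed the gap between $n^{5/2}$ and $n^3$ for exact algorithms on sparse networks. Our bounds also do not cover programs whose divisors may vanish on admissible inputs. Nor do they cover approximate algorithms that branch on computed values, or that are accurate only when $\mathbf s$ is the greedy sequence. Approximate algorithms of these last two kinds appear to be the most promising route to a faster stable Step 2.
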